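# Minimax regret in nonparametric empirical Bayes estimation of the Wishart matrix parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $n+1$ independent $k\times k$ Wishart matrices has its own scale matrix $\Sigma$, drawn from an unknown prior. The last scale matrix is to be estimated under squared Frobenius loss. The dimension $k\ge2$ and the integer number of degrees of freedom $r>k$ are fixed.

Suppose that the prior moments of $\Sigma$ and $\Sigma^{-1}$ of orders $\alpha\in[2,\infty)$ and $\beta\in(0,\infty]$, respectively, are bounded. The minimax empirical Bayes (EB) regret is then shown to be of exact order
$$(L_n/n)^{(1-2/\alpha)/(1+\gamma)},\qquad \gamma=\tfrac12\lfloor k^2/4\rfloor(1/\alpha+1/\beta),$$
where $L_n=1$ for even $k$ and $L_n=\log n$ for odd $k$. One estimator attains all these rates. If the eigenvalues of $\Sigma$ are confined to a compact interval of $(0,\infty)$, the order is $(\log n)^{k(k+1)/2}/n$. The unrestricted nonparametric maximum likelihood estimator misses the latter rate by a power of $n$. The main tool is an inequality, for bounded priors, that bounds the regret by the squared Hellinger distance with no logarithmic factor.

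## 1 Introduction

Let $\mathcal A$ be the cone of symmetric positive definite $k\times k$ matrices. The Wishart density on $\mathcal A$ is
$$q(x|\Sigma)=C_{k,r}(\det\Sigma)^{-r/2}(\det x)^{(r-k-1)/2}\exp\{-\tfrac12\operatorname{tr}(x\Sigma^{-1})\}.\tag{1.1}$$
Throughout, $k\ge2$ and $r>k$ are fixed integers. We write $|z|$ for the operator norm, $\|z\|$ for the Frobenius norm, and $\le$ for the Loewner order.

In the EB problem, $\Sigma_1,\dots,\Sigma_{n+1}$ are drawn independently from an unknown prior $G$, and one sees only the conditionally independent matrices $X_i\sim q(\cdot|\Sigma_i)$. The target is the parameter behind $Y=X_{n+1}$. For a finite signed measure $\nu$ on $\mathcal A$, put
$$p_\nu(x)=\int q(x|\Sigma)\,d\nu(\Sigma),\qquad F_\nu(x)=\int\Sigma\, q(x|\Sigma)\,d\nu(\Sigma).$$
The Bayes estimator is $S_G=F_G/p_G$. An estimator $S_n$ built from $X_1,\dots,X_n$ has pointwise risk and **regret**
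$$\Delta_n(y)=\mathbf E\|S_n(y)-S_G(y)\|^2,\qquad R(S_n,G)=\int_{\mathcal A}\Delta_n(y)p_G(y)\,dy.$$
When $G$ has a finite second moment, the regret is the amount by which the risk of $S_n$ exceeds the Bayes risk.

Parametric EB estimation of $\Sigma$ goes back to Haff (1980). The nonparametric problem was posed by Pensky (1995, 1999). Under moment conditions on the prior, she obtained $\Delta_n(y)\le C(y)n^{-s}$, with $s<1$ as close to one as desired, and left the behavior of $C(y)$ open. Her bound therefore does not control the regret. Haff, Kim, Koo and Richards (2011) treated the different problem of recovering the mixing density, and Jaffe, Santoro and Sen (2026) studied EB denoising in Riemannian Gaussian models.

Much more is known about regret in the Poisson and normal location models. Polyanskiy and Wu (2021) found its exact order for light-tailed Poisson priors, and Shen and Wu (2022) found it up to logarithms under moment conditions. Jiang and Zhang (2009) introduced the method of bounding the regret by a Hellinger distance. For compactly supported normal location priors, Chen and Wu (2026) showed that this method must lose a factor $\log(1/h)/\log\log(1/h)$ at Hellinger distance $h$. We know of no minimax regret result for the Wishart model with $k\ge2$.

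For $2\le\alpha\le\infty$, $0<\beta\le\infty$ and $M>1$, let $\mathcal G(\alpha,\beta,M)$ be the class of priors with
$$\Big(\int|\Sigma|^\alpha dG\Big)^{1/\alpha}\le M,\qquad \Big(\int|\Sigma^{-1}|^\beta dG\Big)^{1/\beta}\le M.$$
An infinite exponent stands for the essential supremum. Denote
$$K=\frac{k(k+1)}2,\qquad\kappa=\lfloor k/2\rfloor,\qquad d=\kappa(k-\kappa)=\lfloor k^2/4\rfloor,\qquad\gamma=\frac d2\Big(\frac1\alpha+\frac1\beta\Big).$$
Let $L(t)=1$ for even $k$ and $L(t)=\log t$ for odd $k$, and put
$$\varepsilon_n=\begin{cases}(L(n)/n)^{1/(1+\gamma)},&\gamma>0,\\ (\log n)^K/n,&\gamma=0.\end{cases}$$
Our main result is
$$\inf_{S_n}\ \sup_{G\in\mathcal G(\alpha,\beta,M)}R(S_n,G)\asymp\varepsilon_n^{\,1-2/\alpha}.\tag{1.2}$$
We prove it for all parameter values except $\alpha=\infty$ with $(\kappa r-d)/2\le\beta<\infty$. In that range we prove only the upper bound.

The nearly parametric pointwise rate thus gives a misleading picture of the overall problem. The obstacle is that ill-conditioned matrices form a very large set. The exponent involves neither $r$ nor the dimension $K$ of the parameter. It involves the dimension $d$ of the Grassmannian of $\kappa$-planes in $\mathbb R^k$, and the parity of $k$ decides whether a logarithm appears.

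Section 2 deals with the estimation of $p_G$ and $F_G$. Section 3 constructs the EB estimator and states the minimax theorem. Section 4 concerns computation and maximum likelihood. All proofs are collected in Section 5. Constants in $\lesssim$ and $\asymp$, and those written $c$ or $C$, may depend on $k,r,\alpha,\beta,M$. Rates refer to $n\to\infty$.

## 2 Estimation of $p_G$ and $F_G$

Let $\rho(x,y)$ be the least $t\ge0$ with $e^{-t}y\le x\le e^ty$, and let $\mu(dx)=(\det x)^{-(k+1)/2}dx$. The metric $\rho$ and the measure $\mu$ are invariant under congruence and inversion. In particular, balls of equal radius have equal measure. A bar denotes a density with respect to $\mu$, so that
$$\bar q(x|\Sigma)=C_{k,r}\prod_{i=1}^k\lambda_i^{r/2}e^{-\lambda_i/2},$$
where the $\lambda_i$ are the eigenvalues of $\Sigma^{-1}x$. Keeping only the factor with the smallest $\lambda_i$ gives
$$\bar q(x|\Sigma)\le C\,(\xi^\top x\xi/\xi^\top\Sigma\xi)^{r/2}\qquad\text{for every vector }\xi\ne0.\tag{2.1}$$
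Since $\bar q$ is also bounded, $F_G$ is finite for every prior.

**Lemma 1.** *For $T\ge2$,*
$$\mu\{I\le\Sigma\le TI\}\lesssim T^{d/2}L(T).$$
*There is a constant $C_0$ with the following property. For large $T$, consider the matrices $I\le\Sigma\le(T/2)I$ whose $\kappa$ largest eigenvalues are at least $T/C_0$ and whose $\kappa$ smallest are at most $C_0$. They form a set of measure $\gtrsim T^{d/2}L(T)$.*

**Lemma 2.** *Let $\Sigma_0/2\le\Sigma\le2\Sigma_0$ and $m\ge1$. There is a polynomial $Q_\Sigma(x)$ of degree less than $m$, depending continuously on $\Sigma$, such that on $\mathcal A$*
$$0\le Q_\Sigma(x)q(x|\Sigma_0/2)\le q(x|\Sigma),\qquad\int Q_\Sigma(x)q(x|\Sigma_0/2)\,dx\ge1-2^{kr/2}e^{-m/9}.$$

Polynomial approximation of this kind is standard for mixtures; see Ghosal and van der Vaart (2001).

Put $h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. A set of densities has *metric dimension bounded by $D$* if, for each $\eta>0$, it has an $\eta$-net with at most $e^{Ds^2}$ points in every Hellinger ball of radius $s\eta$, $s\ge2$.

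We use the following theorem of Birgé (2006), in the form given in Birgé (2014, Theorem 1). Let $\mathcal M_\iota$ be countably many sets of densities with metric dimensions bounded by $D_\iota\ge1/2$. Let $W_\iota\ge0$ satisfy $\sum e^{-W_\iota}\le1$. Then there is an estimator $\hat p$ such that, for an i.i.d. sample of size $n$ from any density $p$,
$$\mathbf Eh^2(\hat p,p)\le C\inf_\iota\{h^2(p,\mathcal M_\iota)+(D_\iota+W_\iota)/n\}.\tag{2.2}$$

**Lemma 3.** *A convex set of probability densities lying in a linear space of dimension $D$ has metric dimension bounded by $2D$.*

Choose a maximal $(\log2)$-separated set $\{\Sigma_c\}$ in $(\mathcal A,\rho)$. Partition $\mathcal A$ into Borel cells $A_c\subset\{\Sigma_c/2\le\Sigma\le2\Sigma_c\}$. For integers $i,j\ge1$, let $\mathcal C_{ij}$ be the finite set of cells that meet $\{2^{-j}I\le\Sigma\le2^iI\}$.

An index $\iota$ consists of $i$, $j$ and positive integers $m_c$, $c\in\mathcal C_{ij}$. The model $\mathcal M_\iota$ consists of all probability densities of the form
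$$\sum_{c\in\mathcal C_{ij}}Q_c(x)\,q(x|\Sigma_c/2),\qquad\deg Q_c<m_c.$$
By Lemma 3 we may take $D_\iota=2\sum m_c^K$. We take $W_\iota=i+j+\sum m_c$, which is admissible because $\sum_{m\ge1}e^{-m}<1$. Let $\hat p$ be the estimator in (2.2).

Enumerate the finitely supported priors with rational weights and rational atoms. Let $\hat G_n$ be the first one for which $h(p_{\hat G_n},\hat p)$ is within $n^{-1/2}$ of the infimum. Define $\hat G_n^M$ in the same way, using only priors on $\{\Sigma\le MI\}$.

**Theorem 1.** *For every prior $G$, $\mathbf Eh^2(p_{\hat G_n},p_G)\to0$. For all $\alpha,\beta,M$,*
$$\sup_{G\in\mathcal G(\alpha,\beta,M)}\mathbf Eh^2(p_{\hat G_n},p_G)\lesssim\varepsilon_n.$$
*If $\alpha=\infty$, the same bound holds for $\hat G_n^M$.*

The numerator $F_G$ needs no separate estimator, as the next lemma shows.

**Lemma 4.** *Let $P$ be a nonzero finite measure on $\{\Sigma\le bI\}$, and let $\nu$ be a signed measure with $|\nu|\le P$. Then*
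$$\int_{\mathcal A}\frac{\|F_\nu\|^2}{p_P}\,dx\le4kb^2\int_{\mathcal A}\frac{p_\nu^2}{p_P}\,dx.$$

The lemma was suggested by Pensky's kernels, which estimate $F_G(y)$ from observations $X_i\ge y$ only. After removal of a determinant factor, $F_\nu$ solves a symmetric hyperbolic system driven by $p_\nu$. We apply the energy method of Friedrichs (1954) to this system. The integration by parts is of the kind used by Haff (1979).

## 3 EB estimation of $\Sigma$

Write $v_G(t)=\int_{|x|>t}p_G(x)\,dx$, and set $S_H=0$ if $H$ is the zero measure.

**Theorem 2.** (i) *If $G$ and $H$ are finite measures on $\{\Sigma\le bI\}$, then*
$$\int\|S_G-S_H\|^2(p_G+p_H)\,dx\le72\,kb^2\,h^2(p_G,p_H).$$
(ii) *For arbitrary priors $G,H$ and any $b>0$,*
$$\int\min\{b^2,\|S_G-S_H\|^2\}\,p_G\,dx\le Cb^2\{h^2(p_G,p_H)+v_G(b)\},$$
*where $C$ depends only on $k$.*

Part (i) needs no regularization of the denominator and no lower bound on the eigenvalues of $\Sigma$. Point masses at $bI$ and $bI/2$ show that the order $kb^2$ cannot be improved.

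For unbounded priors we discard those values of the plug-in rule that occur too often for their size. Take three disjoint blocks of $n_0=\lfloor n/3\rfloor$ observations, and compute $H=\hat G_{n_0}$ from the first. Given $y$, let $t=t(y)\in2^{\mathbb Z}$ be determined by $2t<|S_H(y)|\le4t$. Put
$$N_2(t)=\#\{i\text{ in block }2:|S_H(X_i)|>2t\},\qquad N_3(t)=\#\{i\text{ in block }3:|X_i|>t\},$$
and define
$$S_n^*(y)=S_H(y)\,\mathbf 1\{N_2(t(y))<32N_3(t(y))\}.\tag{3.1}$$
This estimator does not involve $\alpha$, $\beta$ or $M$.

**Theorem 3.** (i) *Relation (1.2) holds in each of the following cases:*

- *$2\le\alpha<\infty$ and $0<\beta\le\infty$;*
- *$\alpha=\infty$ and $0<\beta<(\kappa r-d)/2$;*
- *$\alpha=\beta=\infty$.*

(ii) *For $\alpha<\infty$, the upper bound is attained by $S_n^*$. For $\alpha=\infty$ and every $\beta$, the rule $S_{\hat G_n^M}$ has maximal regret $O(\varepsilon_n)$.*

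(iii) *$R(S_n^*,G)\to0$ for every prior with $\int|\Sigma|^2dG<\infty$. However, the minimax regret over all priors on $\{\Sigma\le I\}$ is bounded away from zero.*

Every prior on $\{\Sigma\le I\}$ satisfies the moment conditions (1.7) of Pensky (1995). Hence those conditions allow the Bayes risk to be attained for each fixed prior, but never uniformly. In the second case of (i), the rate is $(L(n)/n)^{2\beta/(2\beta+d)}$. For even $k$, this is the classical rate for regression of smoothness $\beta$ in $d$ variables.

## 4 Computational aspects

The estimator in (2.2) is defined through tests between Hellinger balls and is not a practical algorithm. The remaining steps apply to any estimator $H$ of the prior. Indeed, the proof of Theorem 3 shows that, for $\alpha<\infty$ and $G\in\mathcal G(\alpha,\beta,M)$, rule (3.1) has regret
$$\lesssim\{\mathbf Eh^2(p_H,p_G)+n^{-1}\log n\}^{1-2/\alpha}.$$

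The obvious candidate for $H$ is the nonparametric maximum likelihood estimator, which solves a convex problem. In normal location mixtures with sub-Gaussian priors it attains the minimax Hellinger rate without any constraint (Wang and Li, 2026). In the Wishart model its plug-in rule is not rate optimal, because it overfits nearly singular observations.

**Theorem 4.** *Let $\tilde G_n$ be a measurable maximizer of $\sum_{i\le n}\log p_H(X_i)$ over all priors $H$ on $\mathcal A$. If the true prior is the point mass $\delta_I$, then*
$$R(S_{\tilde G_n},\delta_I)\gtrsim n^{-(r-k+1)/r}.$$

The prior $\delta_I$ belongs to every class $\mathcal G(\alpha,\beta,M)$. So this rule loses a power of $n$ whenever $(1-2/\alpha)/(1+\gamma)>(r-k+1)/r$, and in particular when $\alpha=\beta=\infty$. For $r=k+1$ its regret is at least of order $n^{-2/(k+1)}$. We do not settle whether the exact rates (1.2) can be attained in polynomial time.

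## 5 Proofs

**Proof of Lemma 1.** Let $a_1>\dots>a_k$ be the logarithms of the eigenvalues. By the eigenvalue Jacobian (Muirhead, 1982, Theorem 3.2.17), the image of $\mu$ has density proportional to
$$\prod_{i<j}2\sinh\frac{a_i-a_j}2\le\exp\Big\{\frac12\sum_i(k+1-2i)a_i\Big\}.\tag{5.1}$$
The positive numbers among the $k+1-2i$ add up to $d$. One of the $k+1-2i$ vanishes if $k$ is odd, and none does if $k$ is even. Integration over $[0,\log T]^k$ gives the upper bound.

For the lower bound put $A=\log(T/2)$. For $i\le\kappa$, restrict $a_i$ to $[A-2i,A-2i+1]$ and $a_{k+1-i}$ to $[2i-1,2i]$. If $k$ is odd, restrict $a_{\kappa+1}$ to $[2\kappa+1,A-2\kappa-1]$. All gaps are then at least one, so the two sides of (5.1) are comparable. They are of order $T^{d/2}$ on a set of volume $\asymp L(T)$. ∎

**Proof of Lemma 2.** The ratio $q(x|\Sigma)/q(x|\Sigma_0/2)$ is a constant multiple of $e^{T(x)}$, where
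$$0\le T(x)=\tfrac12\operatorname{tr}\{x(2\Sigma_0^{-1}-\Sigma^{-1})\}\le2\operatorname{tr}(x\Sigma^{-1}).$$
Obtain $Q_\Sigma$ by replacing $e^T$ with $\sum_{j<m}T^j/j!$. The lost mass is the probability that a Poisson variable with random mean $T(X)$, $X\sim q(\cdot|\Sigma)$, is at least $m$. Since $\operatorname{tr}(X\Sigma^{-1})\sim\chi^2_{kr}$, this probability is at most
$$(8/9)^m\,\mathbf Ee^{T(X)/8}\le2^{kr/2}e^{-m/9}.\qquad∎$$

**Proof of Lemma 3.** Take a maximal subset whose points are more than $\eta$ apart. It is an $\eta$-net. Suppose that $p_1,\dots,p_N$ belong to it and lie in a ball of radius $s\eta$, and let $B$ be their convex hull. Since $h^2$ is jointly convex, $B$ has diameter at most $2s\eta$.

Put $\tau=(4s)^{-2}$. By convexity again, the set $(1-\tau)p_i+\tau B\subset B$ lies within distance $\eta/2$ of $p_i$. These $N$ sets are therefore disjoint. Comparing volumes in the affine hull of $B$ gives $N\le(4s)^{2D}\le e^{2Ds^2}$. ∎

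**Proof of Theorem 1.** Let $g_c=G(A_c)$. Integrate the approximations of Lemma 2 over the cells of $\mathcal C_{ij}$. The result is a nonnegative function below $p_G$. If its mass is $1-\delta>0$, its normalization belongs to $\mathcal M_\iota$ and is within $2\delta$ of $p_G$ in $L^1$, hence also in $h^2$.

The mixtures of the enumerated priors are dense among the relevant mixtures, so $h(p_{\hat G_n},p_G)\le2h(\hat p,p_G)+n^{-1/2}$. Thus (2.2) yields, for every $\iota$,
$$\mathbf Eh^2(p_{\hat G_n},p_G)\lesssim\sum_{c\notin\mathcal C_{ij}}g_c+\sum_{c\in\mathcal C_{ij}}g_ce^{-m_c/9}+\frac1n\Big(i+j+\sum_{c\in\mathcal C_{ij}}m_c^K\Big).\tag{5.2}$$
The same holds for $\hat G_n^M$ when $G$ is carried by $\{\Sigma\le MI\}$. Consistency follows by letting first $n$, then the $m_c$, and then $i,j$ tend to infinity.

For the rates take $m_c=1+\lceil9\log_+(ng_c)\rceil$, so that $g_ce^{-m_c/9}\le1/n$. If $\gamma=0$, a fixed $\mathcal C_{ij}$ carries all the mass, and (5.2) is $O((\log n)^K/n)$.

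Let $\gamma>0$. For $t\ge2$, let $i(t)$ and $j(t)$ be the least positive integers with $2^{i(t)}\ge Mt^{1/\alpha}$ and $2^{j(t)}\ge Mt^{1/\beta}$. Write $\mathcal C(t)=\mathcal C_{i(t)j(t)}$. By Markov's inequality, the cells outside $\mathcal C(t)$ have total mass at most $2/t$. The balls of radius $\frac13\log2$ about the $\Sigma_c$ are disjoint, so Lemma 1 gives
$$\#\mathcal C(t)\lesssim N(t):=t^\gamma L(t).$$
Choose $U=2^J\asymp1/\varepsilon_n$. Then $N(U)\asymp n/U$. We use (5.2) with the cells $\mathcal C(U)$.

Fix $0<\sigma<\gamma/(1+\gamma)$, and note that $m_c^K\lesssim1+(ng_c)^\sigma$. The cells that first appear in $\mathcal C(2^l)$, $1\le l\le J$, have total mass $\lesssim2^{-l}$. By Hölder's inequality,
$$\sum_{c\in\mathcal C(U)}(ng_c)^\sigma\lesssim\sum_{l=1}^JN(2^l)^{1-\sigma}(n2^{-l})^\sigma\lesssim N(U)^{1-\sigma}(n/U)^\sigma\asymp n/U.$$
The middle step holds because $\gamma(1-\sigma)>\sigma$, so that the terms grow geometrically. Finally, $i(U)+j(U)\lesssim\log n\lesssim n/U$. Hence every term of (5.2) is $O(1/U)$. ∎

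**Proof of Lemma 4.** We may assume that $P$ is carried by $\{aI\le\Sigma\le bI\}$ for some $a>0$. Otherwise, restrict both measures to this set and let $a\to0$, using Fatou's lemma on the left and dominated convergence on the right.

Put $s=(r-k-1)/2\ge0$ and
$$\varphi=(\det x)^{-s}p_\nu,\qquad\Phi=(\det x)^{-s}F_\nu,\qquad w=(\det x)^{2s}/p_P.$$
Let $\nabla$ be the gradient on symmetric matrices for the inner product $\operatorname{tr}(xy)$. Then
$$\nabla e^{-\operatorname{tr}(x\Sigma^{-1})/2}=-\tfrac12\Sigma^{-1}e^{-\operatorname{tr}(x\Sigma^{-1})/2}.$$
This gives the system $\sum_j\nabla_{ij}\Phi_{jl}=-\tfrac12\varphi\,\delta_{il}$. It also gives
$$\nabla w=w\{s\,x^{-1}+\tfrac12\mathbf E_P(\Sigma^{-1}|x)\}\ge\frac w{2b}\,I,$$
where $\mathbf E_P(\cdot|x)$ is the posterior mean under $P$. As $\Phi$ is symmetric, the matrix field $w\Phi^2$ satisfies
$$\operatorname{div}(w\Phi^2)=\sum_{i,j}\nabla_{ij}(w\Phi^2)_{ij}=\operatorname{tr}\{(\nabla w)\Phi^2\}-w\varphi\operatorname{tr}\Phi\ge\frac w{2b}\|\Phi\|^2-w\varphi\operatorname{tr}\Phi.$$

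Integrate over the convex set $\mathcal A_\eta=\eta I+\mathcal A$, $\eta>0$. On its closure the field is smooth. The field and its divergence are $O(p_P)$ there, and so decay exponentially. The inward normals of $\mathcal A_\eta$ are nonnegative definite matrices, and so is $w\Phi^2$. The outward flux is therefore nonpositive, and the divergence theorem gives
$$\int_{\mathcal A_\eta}w\|\Phi\|^2\le2b\int_{\mathcal A_\eta}w\varphi\operatorname{tr}\Phi\le2b\sqrt k\Big(\int_{\mathcal A}w\varphi^2\Big)^{1/2}\Big(\int_{\mathcal A_\eta}w\|\Phi\|^2\Big)^{1/2}.$$
Now $w\|\Phi\|^2=\|F_\nu\|^2/p_P$ and $w\varphi^2=p_\nu^2/p_P$, and both are integrable. Cancel the common factor and let $\eta\to0$. ∎

**Proof of Theorem 2.** (i) Put $P=G+H$ and $\nu=G-H$. Then
$$p_P(S_G-S_H)=2F_\nu-(S_G+S_H)p_\nu,\qquad\|S_G+S_H\|\le2\sqrt k\,b.$$
By Lemma 4 and Minkowski's inequality,
$$\int\|S_G-S_H\|^2p_P\le36kb^2\int p_\nu^2/p_P.$$
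The last integral is at most $2h^2(p_G,p_H)$.

(ii) Write $h=h(p_G,p_H)$. For $0\le f\le1$ we have
$$\int fp_G\le2\int fp_H+2h^2,\tag{5.3}$$
and likewise with $G$ and $H$ interchanged.

Let $H'$ and $H''$ be the restrictions of $H$ to $\{|\Sigma|\le b\}$ and $\{|\Sigma|>b\}$, and let $\eta$ be the mass of $H''$. Projection on a leading eigenvector of $\Sigma$ shows that
$$\mathbf P(|X|\le b\mid\Sigma)\le\mathbf P(\chi_r^2\le b/|\Sigma|)\le b/(2|\Sigma|).$$
Consequently,
$$\eta\le2v_H(b),\qquad\int_{|x|\le b}|F_{H''}|\,dx\le b\eta/2.\tag{5.4}$$
Since $p_H(S_H-S_{H'})=F_{H''}-S_{H'}p_{H''}$, it follows that
$$\int\min\{1,|S_H-S_{H'}|/b\}\,p_H\le v_H(b)+\eta/2+\eta\le4v_H(b).$$
Also, $h^2(p_H,p_{H'})\le\eta\le2v_H(b)$. The same bounds hold for $G$ and its restrictions $G'$, $G''$. By (5.3), $v_H(b)\le2v_G(b)+2h^2$.

Now split $S_G-S_H$ into $S_G-S_{G'}$, $S_{G'}-S_{H'}$ and $S_{H'}-S_H$. The first and third differences contribute $\lesssim b^2(h^2+v_G(b))$, by the preceding display and (5.3). For the second, write $p_G=p_{G'}+p_{G''}$. Part (i) bounds the integral against $p_{G'}$ by $72kb^2h^2(p_{G'},p_{H'})\lesssim b^2(h^2+v_G(b))$. The truncated integral against $p_{G''}$ is at most $2b^2v_G(b)$. ∎

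**Proof of Theorem 3: upper bounds.** For $\alpha=\infty$, combine Theorem 1 with Theorem 2(i).

Consider now $S_n^*$. Condition on the first block, and write $h=h(p_G,p_H)$ and $v=v_G$. Put
$$u(t)=\mathbf P(|S_H(Y)|>2t),\qquad\pi(t)=\mathbf P(t(Y)=t)=u(t)-u(2t).$$
Use the decomposition $H=H'+H''$ at level $b=t$. Since $|S_H|\le t+|F_{H''}|/p_H$, (5.4) gives
$$\int_{|S_H|>2t}p_H\le v_H(t)+\eta/2\le2v_H(t).$$
Two applications of (5.3) yield
$$u(t)\le8v(t)+10h^2.\tag{5.5}$$
The counts $N_2(t)$ and $N_3(t)$ are independent binomial variables with means $n_0u(t)$ and $n_0v(t)$. They are independent of $Y$.

*Values that are kept.* We have $\mathbf 1\{N_2<32N_3\}\le32N_3/(N_2+1)$, and $\mathbf E(N_2+1)^{-1}\le1/(n_0u)$ when $u>0$. So the probability that $t(Y)=t$ and the value is kept is at most $32v(t)$. Summing over dyadic $t$, we find for every $b>0$ that
$$\mathbf E|S_n^*(Y)|^2\mathbf 1\{|S_n^*(Y)|>b\}\le32\sum_{4t>b}(4t)^2v(t)\lesssim\mathbf E|Y|^2\mathbf 1\{|Y|>b/4\}.\tag{5.6}$$

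*Values that are discarded.* The levels with $u(t)\le20h^2$ have total probability at most $20h^2$. At any other level, (5.5) gives $u\le16v$. Then $32N_3-N_2$ has mean at least $16n_0v$ and variance at most $1040n_0v$. By Chebyshev's inequality, the value is discarded with probability at most $65/(n_0u)$. Therefore
$$\mathbf P(S_n^*(Y)\ne S_H(Y))\le20h^2+\int_0^1\min\Big\{1,\frac{65}{n_0z}\Big\}dz\lesssim h^2+\frac{\log n}n.\tag{5.7}$$

Split the loss according to whether $\|S_n^*-S_G\|\le b$, and remove the conditioning. Theorem 2(ii), (5.6) and (5.7) give
$$R(S_n^*,G)\lesssim b^2\Big\{\mathbf Eh^2+\frac{\log n}n+v(b)\Big\}+\mathbf E|Y|^2\mathbf 1\{|Y|>cb\}+\mathbf E|S_G(Y)|^2\mathbf 1\{|S_G(Y)|>cb\}.$$
Both $\mathbf E|Y|^\alpha$ and $\mathbf E|S_G(Y)|^\alpha$ are $\lesssim\int|\Sigma|^\alpha dG$. The first bound follows from $|Y|\le|\Sigma|\operatorname{tr}(\Sigma^{-1}Y)$, and the second from Jensen's inequality.

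On $\mathcal G(\alpha,\beta,M)$ the regret is thus $\lesssim b^2\varepsilon_n+b^{2-\alpha}$, and we take $b=\varepsilon_n^{-1/\alpha}$. For a fixed prior with a finite second moment, let $n\to\infty$ and then $b\to\infty$. This proves (ii) and the first claim of (iii). ∎

**Proof of Theorem 3: lower bounds for $\gamma>0$.** Put $U=1/\varepsilon_n$, $b=U^{1/\alpha}$ and $a=U^{-1/\beta}$. Take the set in the second part of Lemma 1 with $T=b/a$, and multiply it by $a$. Its measure is $\gtrsim U^\gamma L(U)\asymp n/U$.

For any fixed $\rho_0>2$, this set therefore contains $N\asymp n/U$ points $\Gamma_1,\dots,\Gamma_N$ at mutual distances at least $\rho_0$. They satisfy
$$aI\le\Gamma_j\le(b/2)I,\qquad|\Gamma_j|\ge b/C_0.$$
For $\omega\in\{0,1\}^N$ define
$$G_\omega=\Big(1-\frac{\theta N}n\Big)\delta_I+\frac\theta n\sum_{j=1}^N\delta_{2^{\omega_j}\Gamma_j}.$$
Both $\int|\Sigma|^\alpha dG_\omega$ and $\int|\Sigma^{-1}|^\beta dG_\omega$ are at most $1+\theta NU/n$. For an infinite exponent, the corresponding supremum is at most one. So once $\rho_0$ is chosen, a small constant $\theta\le1/2$ puts every $G_\omega$ in the class.

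Let $B_j$ be the ball of radius one about $\Gamma_j$. These balls are disjoint. We show that, for $x\in B_j$, the posterior concentrates on the $j$th atom.

First, $\bar q(x|2^{\omega_j}\Gamma_j)\ge c_1$, where $c_1>0$ depends only on $k$ and $r$.

Second, for $\Sigma\in B_l$ we have $2^{\omega_l}\Gamma_l\le2e\Sigma\le2e^2\Gamma_l$. This implies $\bar q(x|2^{\omega_l}\Gamma_l)\le C\bar q(x|2e\Sigma)$. Averaging over $B_l$ and summing,
$$\sum_{l\ne j}\bar q(x|2^{\omega_l}\Gamma_l)\le C\int_{\rho(x,\Sigma)\ge\rho_0-2}\bar q(x|2e\Sigma)\,\mu(d\Sigma).$$
By invariance, the right side does not depend on $x$, and the unrestricted integral equals one. So the right side tends to zero as $\rho_0\to\infty$.

Third, $\bar q(x|I)=o(1/n)$ uniformly on $\bigcup B_j$. If $\alpha<\infty$, this follows from $|x|\gtrsim b$ and $\bar q(x|I)\lesssim e^{-|x|/4}$. If $\alpha=\infty$, then $b=1$ and $\kappa$ eigenvalues of $x$ are $O(a)$. In that case
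$$\bar q(x|I)\lesssim U^{-\kappa r/(2\beta)},\qquad\text{while}\qquad n=U^{(2\beta+d)/(2\beta)}L(n),$$
and the assumption $2\beta+d<\kappa r$ suffices.

Fix $\rho_0$ large. For large $n$ and $x\in B_j$, the other atoms then have posterior probability at most $1/(4C_0)$. All atoms lie between $0$ and $bI$, so $|S_{G_\omega}(x)-2^{\omega_j}\Gamma_j|\le b/(4C_0)$. If $\omega$ and $\omega'$ differ only in coordinate $j$, it follows that on $B_j$
$$\|S_{G_\omega}-S_{G_{\omega'}}\|\ge\frac b{2C_0},\qquad\min(\bar p_{G_\omega},\bar p_{G_{\omega'}})\ge\frac{c_1\theta}n.$$
The laws of the two samples are within $\theta\le1/2$ in total variation.

We conclude by Assouad's argument (Tsybakov, 2009, Chapter 2). For any estimator, the sum under $G_\omega$ and $G_{\omega'}$ of the expected losses over $B_j$ is $\gtrsim b^2/n$. Averaging over $\omega$ and summing over $j$,
$$\max_\omega R(S_n,G_\omega)\gtrsim Nb^2/n\asymp\varepsilon_n^{1-2/\alpha}.$$

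For the second claim of (iii), take $b=1$, and take $a$ so small that $N=2n$ separated points are available. Put $\theta=1/2$, so that the atom at $I$ disappears. The same argument gives a lower bound of constant order. ∎

The case $\gamma=0$ requires a converse to Lemma 4 near a point mass. Write $q_I=q(\cdot|I)$ and $\|\nu\|_*^2=\int p_\nu^2/q_I$.

**Lemma 5.** *If $\nu$ is a finitely supported signed measure on $\{\Sigma\le I\}$ with total mass zero, then*
$$\|\nu\|_*^2\le r\int\|F_\nu-p_\nu I\|^2/q_I\,dx.$$

**Proof.** Let $Z$ be a standard Gaussian $r\times k$ matrix, regarded also as a vector in $\mathbb R^{rk}$. Then $\Lambda_\Sigma=q(Z^\top Z|\Sigma)/q_I(Z^\top Z)$ is the likelihood ratio of $N(0,I_r\otimes\Sigma)$ to the law of $Z$. With $A=I_r\otimes(\Sigma-I)$,
$$\mathbf E\,\Lambda_\Sigma\,e^{\langle\xi,Z\rangle-\langle\xi,\xi\rangle/2}=e^{\xi^\top A\xi/2}=\sum_{j\ge0}\frac{\langle A^{\otimes j},\xi^{\otimes2j}\rangle}{2^jj!}.$$
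Parseval's identity for Hermite expansions gives
$$\|\nu\|_*^2=\sum_{j\ge0}c_j\Big\|\operatorname{Sym}\int A^{\otimes j}d\nu\Big\|^2,\qquad c_j=4^{-j}\binom{2j}j.$$
Here Sym symmetrizes all indices, and tensors carry the Euclidean norm. This identity does not require total mass zero. Apply it to each of the measures $A_{il}\,d\nu$ and sum over $i,l$:
$$r\int\frac{\|F_\nu-p_\nu I\|^2}{q_I}=\sum_{j\ge0}c_j\Big\|\int A\otimes\operatorname{Sym}A^{\otimes j}\,d\nu\Big\|^2\ge\sum_{j\ge0}c_{j+1}\Big\|\operatorname{Sym}\int A^{\otimes(j+1)}d\nu\Big\|^2.$$
The inequality holds because Sym is an orthogonal projection and $c_j$ decreases. The last sum equals $\|\nu\|_*^2$, since $\nu$ has total mass zero. ∎

**Proof of Theorem 3: lower bound for $\gamma=0$.** Let $x^{(1)},\dots,x^{(K)}$ be the entries of $x$ on and above the diagonal, and put $\delta=(M-1)/4$. For $j\in\{0,\dots,m\}^K$ define a symmetric matrix $\Theta_j$ by
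$$\operatorname{tr}(\Theta_jx)=\delta\operatorname{tr}x+\frac{\delta'}m\sum_lj_lx^{(l)}.$$
The constant $\delta'>0$ is chosen so small that $0\le\Theta_j\le2\delta I$. The grid points $\Gamma_j=(I+2\Theta_j)^{-1}$ then lie between $M^{-1}I$ and $I$, and $q(x|\Gamma_j)\le M^{kr/2}q_I(x)$.

We claim that every signed measure $\nu=\sum\nu_j\delta_{\Gamma_j}$ satisfies
$$\sum|\nu_j|\le e^{Cm}\|\nu\|_*.\tag{5.8}$$
Indeed, $p_\nu/q_I=e^{-\delta\operatorname{tr}x}Q(z)$ with $z_l=e^{-\delta'x^{(l)}/m}$. Here $Q$ is a polynomial of degree at most $m$ in each variable, with coefficients $\nu_j(\det\Gamma_j)^{-r/2}$.

Let $x/m$ range over a fixed closed cube inside $\mathcal A$. Then $z$ ranges over a fixed box, the Jacobian $|dx/dz|$ is bounded below, and $q_I(x)e^{-2\delta\operatorname{tr}x}\ge e^{-Cm}$. So the $L^2$ norm of $Q$ on the box is at most $e^{Cm}\|\nu\|_*$. Expand $Q$ in the orthonormal products of Legendre polynomials for this box. The absolute coefficients of each such product add up to at most $e^{Cm}$, and (5.8) follows.

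The signed measures on the grid with total mass zero thus form a Euclidean space, with norm $\|\cdot\|_*$ and dimension $D=(m+1)^K-1$. Put $\eta^2=D\log2/(32n)$. The ball of radius $\eta$ contains at least $2^D$ points at mutual distances at least $\eta/2$. To each such point $\nu$ associate
$$G_\nu=(1-\theta)\delta_I+\frac\theta{D+1}\sum_j\delta_{\Gamma_j}+\nu,$$
where $\theta$ is a small constant. Take $m=\lfloor c\log n\rfloor$ with $c$ small. By (5.8), for large $n$ each $G_\nu$ is a prior in $\mathcal G(\infty,\infty,M)$, and it gives mass $\theta$ to the grid. Hence, everywhere on $\mathcal A$,
$$\tfrac12\le p_{G_\nu}/q_I\le2,\qquad\|I-S_{G_\nu}\|\le C\theta.$$

For two of these points we have
$$p_{G_\nu}(S_{G_\nu}-S_{G_{\nu'}})=(F_{\nu-\nu'}-p_{\nu-\nu'}I)+(I-S_{G_{\nu'}})p_{\nu-\nu'}.$$
By Lemma 5, the two Bayes rules are at distance at least
$$\tfrac12(r^{-1/2}-C\theta)\|\nu-\nu'\|_*\gtrsim\eta$$
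in $L^2(q_I)$. The Kullback–Leibler divergence between the two samples is at most $2n\|\nu-\nu'\|_*^2\le(D\log2)/4$.

By Fano's inequality (Tsybakov, 2009, Chapter 2), every procedure for identifying $\nu$ has maximal error probability at least $1/2$ when $n$ is large. Since $p_{G_\nu}\ge q_I/2$, the minimax regret is $\gtrsim\eta^2\asymp(\log n)^K/n$. ∎

**Proof of Theorem 4.** Write $H=\tilde G_n$. The first-order condition for a maximum (Lindsay, 1983) is
$$\frac1n\sum_i\frac{\bar q(X_i|\Sigma)}{\bar p_H(X_i)}\le1\qquad\text{for all }\Sigma.$$
Taking $\Sigma=X_i$ gives $\bar p_H(X_i)\ge\bar q(I|I)/n$. If $y\le X_i\le2y$, then $\bar q(y|\Sigma)\ge2^{-kr/2}\bar q(X_i|\Sigma)$ for all $\Sigma$. So $\bar p_H(y)\gtrsim1/n$ for such $y$.

Let $\tau=\theta n^{-2/r}$. Let $E$ be the set of matrices whose smallest eigenvalue lies in $[\tau/2,\tau]$ and whose other eigenvalues lie in $[1,2]$. Suppose that $y\in E$ and that $y\le X_i\le2y$ for some $i$. Let $\xi$ be a unit eigenvector for the smallest eigenvalue of $y$. By (2.1) and $r>2$,
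$$\xi^\top S_H(y)\xi\le\frac14+Cn\sup_{z>1/4}z(\tau/z)^{r/2}\le\frac14+C'\theta^{r/2}\le\frac12$$
for a small constant $\theta$. Thus $\|S_H(y)-I\|\ge1/2$.

For $y\in E$, the set $\{x:y\le x\le2y\}$ has a fixed positive $\mu$-measure, and $\bar q(x|I)\gtrsim\tau^{r/2}\asymp1/n$ on it. It therefore contains an observation with probability bounded away from zero. Hence $\Delta_n(y)\gtrsim1$ on $E$. Finally, the joint density of the eigenvalues gives
$$\int_Eq_I\,dx\asymp\tau^{(r-k+1)/2}\asymp n^{-(r-k+1)/r}.\qquad∎$$

## References

[1] BIRGÉ, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42** 273–325.

[2] BIRGÉ, L. (2014). Model selection for density estimation with $\mathbb L_2$-loss. *Probab. Theory Related Fields* **158** 533–574. arXiv:0808.1416.

[3] CHEN, J., AND WU, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

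[4] FRIEDRICHS, K.O. (1954). Symmetric hyperbolic linear differential equations. *Comm. Pure Appl. Math.* **7** 345–392.

[5] GHOSAL, S., AND VAN DER VAART, A.W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29** 1233–1263.

[6] HAFF, L.R. (1979). An identity for the Wishart distribution with applications. *J. Multivariate Anal.* **9** 531–544.

[7] HAFF, L.R. (1980). Empirical Bayes estimation of the multivariate normal covariance matrix. *Ann. Statist.* **8** 586–597.

[8] HAFF, L.R., KIM, P.T., KOO, J.-Y., AND RICHARDS, D.ST.P. (2011). Minimax estimation for mixtures of Wishart distributions. *Ann. Statist.* **39** 3417–3440.

[9] JAFFE, A.Q., SANTORO, L.V., AND SEN, B. (2026). Nonparametric Riemannian empirical Bayes, and denoising measurements on manifolds. arXiv:2606.11183.

[10] JIANG, W., AND ZHANG, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37** 1647–1684.

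[11] LINDSAY, B.G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* **11** 86–94.

[12] MUIRHEAD, R.J. (1982). *Aspects of multivariate statistical theory.* Wiley, New York.

[13] PENSKY, M. (1995). *Nonparametric empirical Bayes estimation of the matrix parameter of Wishart distribution.* Technical Report 95-37, Purdue University.

[14] PENSKY, M. (1999). Nonparametric empirical Bayes estimation of the matrix parameter of the Wishart distribution. *J. Multivariate Anal.* **69** 242–260.

[15] POLYANSKIY, Y., AND WU, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

[16] SHEN, Y., AND WU, Y. (2022). Empirical Bayes estimation: When does $g$-modeling beat $f$-modeling in theory (and in practice)? arXiv:2211.12692.

[17] TSYBAKOV, A.B. (2009). *Introduction to nonparametric estimation.* Springer, New York.

[18] WANG, X., AND LI, Z. (2026). Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.
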